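# Efficient estimation of the longitudinal front-door functional without strict positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators of the longitudinal front-door functional are known to be asymptotically linear when the number of visits is fixed, two cumulative weights are bounded, a Donsker condition holds, and every nuisance function converges faster than $n^{-1/4}$. We remove the first three conditions and replace the fourth by a necessary and sufficient one. For a general bound on the tails of the weights, we determine the minimax risk given black-box estimates of the mediator mechanism and the exposure–outcome mechanism. The constants do not depend on the number of visits. If the weights have tail index $p>2$ and the two mechanisms are estimated with total Hellinger errors $\alpha\le\gamma$, then uniformly efficient estimation is possible exactly when $\alpha\gamma^{1-2/p}=o(n^{-1/2})$. When the two errors are of the same order, an estimator with no tuning parameter is optimal.

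*Keywords:* front-door adjustment; longitudinal data; minimax rate; one-step estimation; weak overlap

## 1 Introduction

The front-door formula of Pearl (1995) recovers a causal effect under unmeasured confounding, provided the effect passes entirely through an unconfounded mediator. Sjölander and Bellocco (2013) extended it to repeatedly measured exposures and mediators. Efficient estimators for a single visit are due to Fulcher et al. (2020) and Guo, Benkeser and Nabi (2023), among others.

Breum, Rytgaard, Martinussen and Gabriel (2025) derived the efficient influence function of the longitudinal functional, a one-step estimator and a targeted estimator. Their main result (Theorem 3) gives asymptotic linearity for a fixed number of visits. It assumes that the cumulative inverse exposure probability and the cumulative mediator density ratio are bounded. It also assumes a Donsker condition and that all nuisance estimators converge faster than $n^{-1/4}$.

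Boundedness is a serious restriction here. It fails whenever exposure shifts the mean of a Gaussian mediator, as in two of the four simulation designs of that paper. Bounded density ratios are also hard to justify in high dimension (D'Amour et al., 2021).

Related work treats parts of this problem. For a fixed number of visits, product-rate conditions are available for the g-formula (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017) and for path-specific effects (Ou, He and Nabi, 2026). For one visit, unbounded weights are studied by Khan and Tamer (2010), by Mou et al. (2023) under a kernel model for the outcome regression, and by Dorn (2025), who gives conditions for inference with thresholded weights. Wang, Agarwal and Dudík (2017) switch between estimators according to the size of the weight. Balakrishnan, Kennedy and Wasserman (2023) introduced the structure-agnostic minimax risk, in which only the accuracy of the nuisance estimates is assumed. Jin and Syrgkanis (2024) showed that the product rate is optimal in this sense for average treatment effects under strict overlap. Hellinger bounds free of the time horizon appear in imitation learning (Foster, Block and Misra, 2024), where they concern plug-in errors.

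We determine the structure-agnostic minimax risk of the longitudinal front-door functional for general weight tails and any number of visits. This gives the exact condition under which the conclusion of Breum et al. can hold. With polynomial tails, neither the $n^{-1/4}$ condition nor the product condition suffices. The number of visits enters only through the weight tails and the total estimation errors. The main tool is a stability inequality for conditional expectations along a sequence, whose constant does not depend on the length of the sequence.

Section 2 gives the notation and the overlap condition. Section 3 rewrites the efficient influence function. Section 4 presents the estimators and the main results, Section 5 gives examples, and Section 6 discusses limitations. The theorems are proved in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Set-up and notation

We observe $n$ independent copies of
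$$O=(W,A_0,M_0,\dots,A_T,M_T,Y)=(Z_0,Z_1,\dots,Z_N)\sim P.$$
The baseline covariate $W$ lies in $\mathbb R^d$, $d\ge1$. Each exposure $A_t$ lies in a finite set and each mediator $M_t$ in a standard Borel space, all with at least two points. We take $Y$ binary; Section 4.3 covers $Y\in[0,1]$. Bars denote histories.

Let $k_j$ be the conditional density of $Z_j$ given its past, with a version fixed for every history. We write $k_ju$ for the integral of $u$ over $z_j$ against $k_j$. The mediator and exposure kernels are also written $g_t$ and $\pi_t$. The indices $1,\dots,N$ split into two *blocks*: $\mathcal M$ contains the mediators, and $\mathcal A$ contains the exposures and the outcome. If $J$ is one block, $J^c$ is the other.

We write $E_j$ and $\operatorname{Var}_j$ for moments given $Z_0,\dots,Z_j$, $\|\cdot\|$ for the $L_2(P)$ norm, and $\mathbb P_n$ for the sample mean. The Hellinger distance is defined by $h^2(u,v)=\int(\sqrt u-\sqrt v)^2$. The letter $C$ denotes a numerical constant that may change between lines. It never depends on $T$, $n$, the state spaces or any distribution.

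### 2.2 The F-functional and overlap

Fix a regime $\bar a_T$. At a point $(w,\bar a'_T,\bar m_T,y)$ put
$$g=\prod_t g_t(m_t\mid w,\bar a'_t,\bar m_{t-1}),\qquad g^{\bar a}=\prod_t g_t(m_t\mid w,\bar a_t,\bar m_{t-1}),\qquad q=\prod_{j\in\mathcal A}k_j.$$
Integrals over $w$ are taken against the true law of $W$, so $P$ has density $gq$. Let $Q$ be the law with density $g^{\bar a}q$. The longitudinal front-door functional, or F-functional, is
$$\Psi=E_Q(Y).$$
Under the front-door assumptions of Sjölander and Bellocco (2013), it is the mean outcome under the regime. Our results concern $\Psi$ itself and do not use these assumptions.

Let $\rho_t=\prod_{s\le t}\pi_s(a_s\mid W,\bar a_{s-1},\bar M_{s-1})$, $\rho=\rho_T$ and $I=1(\bar A_T=\bar a_T)$. The two cumulative weights are
$$H=g^{\bar a}/g,\qquad V=I/\rho,$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Breum et al. assume that both are bounded. We require only that weighting loses no mass.

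**Assumption 1 (Support).** $E(H)=E(V)=1$. Equivalently, $Q\ll P$ and $Q(\rho>0)=1$.

The tails of the weights are measured by
$$\tau(K)=E\{H\,1(H>K/4)\}+E\{V\,1(V>K/4)\}.$$

A *profile* is a continuous, concave, nondecreasing function $\beta$ on $[0,1]$ with $\beta(0)=0$ and $\beta(1)=1$. Its right derivative is $\beta'$. We say that $P$ *has profile* $\beta$ if Assumption 1 holds and
$$E(\omega1_B)\le\beta\{P(B)\}\qquad\text{for }\omega\in\{H,V\}\text{ and all events }B.$$
Every law satisfying Assumption 1 has a profile, for instance
$$\beta(s)=1\wedge\inf_{x\ge0}\{xs+E(H-x)_++E(V-x)_+\}.$$

## 3 Representations of the F-functional

### 3.1 IPW representations

Let $\eta(w,\bar m_T)=\sum_{\bar a'_T,y}yq$, and define
$$X_{\mathcal M}=HY,\qquad X_{\mathcal A}=V\eta.$$
Both have mean $\Psi$, and $X_J$ involves only the kernels in block $J$. Their clipped versions are
$$X^K_{\mathcal M}=(H\wedge K)Y,\qquad X^K_{\mathcal A}=(V\wedge K)\eta.$$

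### 3.2 Efficient influence function

Let $H_t$ and $V_t$ be the weights accumulated through visit $t$, with $H_{-1}=V_{-1}=1$. Put
$$R_{A_t}=E_Q(Y\mid W,\bar A_{t-1},\bar M_{t-1}),\quad R_{M_t}=E_Q(Y\mid W,\bar A_t,\bar M_{t-1}),\quad \eta_t=E_Q(Y\mid W,\bar M_t).$$
In this notation, the efficient influence function of Breum et al. (2025, Theorem 2) is
$$D^*=H(Y-E_{N-1}Y)+\sum_tH_{t-1}(R_{M_t}-R_{A_t})+\sum_tV_t(\eta_t-\eta_{t-1})+\eta_{-1}-\Psi.\tag{1}$$

Define $\Pi_Jf=\sum_{j\in J}(E_jf-E_{j-1}f)$, which is an orthogonal projection on $L_2(P)$. The next lemma applies to each block the classical construction of an influence function from a weighted estimator and a projection (van der Laan and Robins, 2003).

**Lemma 1.** Under Assumption 1, for either block $J$,
$$D^*+\Psi=X_J+\Pi_J(X_{J^c}-X_J).$$

*Proof.* The conditional means of $HY$ just before and just after $A_t$ are $H_{t-1}R_{A_t}$ and $H_{t-1}R_{M_t}$. Those of $V\eta$ just before and just after $M_t$ are $V_t\eta_{t-1}$ and $V_t\eta_t$. Both variables have conditional mean $\eta_{-1}$ given $W$. Hence (1) says that
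$$D^*+\Psi=\eta_{-1}+\Pi_{\mathcal A}X_{\mathcal M}+\Pi_{\mathcal M}X_{\mathcal A}.$$
Now use $X_J=\eta_{-1}+\Pi_JX_J+\Pi_{J^c}X_J$. ∎

For a given block $J$, we write $\phi^L=X_J^L+\Pi_J(X^L_{J^c}-X^L_J)$ for the clipped version.

## 4 Estimation

### 4.1 Nuisance estimates

Let $\hat k_j$ be kernels fitted on an independent sample, which we treat as fixed. They have densities with respect to the same measures as the $k_j$. A hat denotes a quantity computed from them, and $\hat E_j$ denotes integration over $z_{j+1},\dots,z_N$ with the fitted kernels. The error of block $J$ is defined by
$$\varepsilon_J^2=\sum_{j\in J}E\,h^2(k_j,\hat k_j).$$

This is at most the total excess log-loss of the fits in that block. It is computed under $P$ and contains no inverse weights. For binary variables with probabilities bounded away from zero and one, $h$ is equivalent to the absolute error. We make no assumption on the tails of the fitted weights.

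### 4.2 Proposed estimators

#### 4.2.1 Clipped one-step estimator

Choose a block $J$, a level $L\ge1$, and fixed functions $c_j(z_0,\dots,z_j)$, $j\in J$, with $|c_j|\le L$. Define
$$\hat\phi=\hat X_J^L+\sum_{j\in J}(c_j-\hat k_jc_j),\qquad\hat\psi=\mathbb P_n\hat\phi.\tag{2}$$
Our main choice uses a second level $K\in[1,L]$:
$$c_j=\hat E_j(\hat X^K_{J^c}-\hat X^K_J).\tag{3}$$
We will take $J$ to be the more accurately estimated block. Weights up to $K$ are then handled by both fits, and weights between $K$ and $L$ by the better fit alone.

With $J=\mathcal A$, the $c_j$ can instead be obtained by regression, and no mediator density is needed. In particular, take $c_j=\hat H_{t-1}\hat R_{M_t}-\hat V_t\hat\eta_{t-1}$ at $A_t$ and $c_N=\hat HY$, using the regression estimates of Breum et al. If $L$ is large enough that no clipping occurs, summation by parts shows that (2) is their one-step estimator with sample splitting.

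#### 4.2.2 Stratified one-step estimator

The following variant has no tuning parameter. Put $\hat\omega=\hat H\vee(1/\hat\rho)$.

1. Take the baseline covariates of $n$ further independent subjects. From each, simulate one path with density $\hat g^{\bar a}\hat q$.
2. Set $x_0=0$. For $1\le i\le\log_2n$, let $x_i\in[1,\infty]$ be the smallest number exceeded by at most $n2^{-i}$ of the simulated values of $\hat\omega$.
3. Let $\theta_i$ be the estimator (2)–(3) for the outcome $F_i=Y1(x_{i-1}<\hat\omega\le x_i)$, with $J=\mathcal A$ and $K=L=x_i$. Put $\theta_i=0$ if $x_i=\infty$.
4. Truncate $\theta_i$ to $[-2^{4-i},2^{4-i}]$, and let $\tilde\psi$ be the sum of the truncated values.

### 4.3 Large sample properties

**Theorem 1 (Finite-sample expansion).** Suppose Assumption 1 holds and $\alpha\ge\varepsilon_J\vee n^{-1/2}$. Put
$$r^2=\sum_{j\in J}E\operatorname{Var}_{j-1}\{c_j-E_j(X^L_{J^c}-X^L_J)\},\qquad \mathcal E=L\alpha^2+\tau(L)+\alpha r.$$

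(i) The estimator (2) satisfies
$$E|\hat\psi-\Psi-(\mathbb P_n-P)\phi^L|\le C\mathcal E,\qquad E\big[\{\mathbb P_n(\hat\phi-\phi^L)^2\}^{1/2}\big]\le C\sqrt n\,\mathcal E.$$

(ii) For the choice (3) and any $\gamma\ge\varepsilon_{\mathcal M}\vee\varepsilon_{\mathcal A}$,
$$r\le C\{K\gamma+\sqrt{K\tau(K)}\}+\sum_{\omega\in\{H,V\}}\|\omega\wedge L-\omega\wedge K\|.$$

*Proof.* See Section S1.3.

We next show that these bounds give the optimal rate. Fix a profile $\beta$ and error bounds $e_{\mathcal M},e_{\mathcal A}\in[n^{-1/2},1]$. Let $\mathcal P$ be the set of laws with profile $\beta$ for which $\varepsilon_{\mathcal M}\le e_{\mathcal M}$ and $\varepsilon_{\mathcal A}\le e_{\mathcal A}$. The structure-agnostic minimax risk is
$$\mathcal R_n=\sup_{\hat k}\ \inf_{\psi_n}\ \sup_{P\in\mathcal P}E|\psi_n-\Psi|,$$
where the infimum is over all estimators. From now on, $\alpha=e_{\mathcal M}\wedge e_{\mathcal A}$ and $\gamma=e_{\mathcal M}\vee e_{\mathcal A}$. Define
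$$\Omega(\alpha,\gamma)=\beta(\alpha^2)+\alpha\Big\{\int_{\alpha^2}^{\gamma^2}\beta'(s)^2\,ds\Big\}^{1/2}.$$
In (2)–(3), take a block $J$ with $e_J=\alpha$, and set
$$L=8\beta(\alpha^2)/\alpha^2,\qquad K=8\beta(\gamma^2)/\gamma^2.\tag{4}$$
Concavity gives $8\le K\le L$.

**Theorem 2 (Minimax rate).** For every $T$, $n$, profile and collection of fitted kernels, the estimator (2)–(4) satisfies
$$\sup_{P\in\mathcal P}E|\hat\psi-\Psi|\le C\{\Omega(n^{-1/2},1)+\Omega(\alpha,\gamma)\}.$$
If $\beta(1/8)=1$, then also
$$\mathcal R_n\ge C^{-1}\{\Omega(n^{-1/2},1)+\Omega(\alpha,\gamma)\}.$$

*Proof.* See Sections S1.4 and S1.5.

The condition $\beta(1/8)=1$ says only that the profile admits all weights bounded by 8.

**Theorem 3 (Asymptotic linearity).** Fix a profile with $\int_0^1\beta'^2<\infty$. Let $T$, the state spaces, the fitted kernels and the error bounds depend on $n$ in any way. Consider the condition
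$$\sqrt n\,\Omega(\alpha_n,\gamma_n)\to0.\tag{5}$$

(i) Under (5), the estimator (2)–(4) satisfies, uniformly over $\mathcal P$,
$$\sqrt n(\hat\psi-\Psi)=\sqrt n\,\mathbb P_nD^*+o_P(1).\tag{6}$$
Wald intervals based on the sample variance of $\hat\phi$ have asymptotically exact coverage, uniformly over laws in $\mathcal P$ with $\|D^*\|$ bounded away from zero.

(ii) If (5) fails and $\beta(1/8)=1$, there are fitted kernels for which no estimator satisfies (6) uniformly over $\mathcal P$.

*Proof.* See Sections S1.4 and S1.5.

Square integrability is also necessary. If $\int\beta'^2=\infty$, the lower bound of Theorem 2 gives $\sqrt n\,\mathcal R_n\to\infty$.

The levels (4) use the profile and the error bounds. When all nuisance functions share one rate, as in Breum et al., neither has to be known.

**Theorem 4 (Adaptation).** Suppose $P$ has profile $\beta$ and both errors are at most $\gamma\in[n^{-1/2},1]$. With $K$ as in (4) and $J=\mathcal A$, for every $\lambda\ge1$,
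$$\Pr\{|\tilde\psi-\Psi-(\mathbb P_n-P)\phi^K|>C\lambda\beta(\gamma^2)\}\le C/\lambda.$$
Consequently $\tilde\psi-\Psi=O_P\{\Omega(n^{-1/2},1)+\Omega(\gamma,\gamma)\}$. For a fixed profile with $\int\beta'^2<\infty$, the estimator $\tilde\psi$ satisfies (6) whenever $\sqrt n\,\beta(\gamma_n^2)\to0$.

*Proof.* See Section S1.6.

With a single data set, one rotates the roles of two or three folds and averages (Chernozhukov et al., 2018). Applying the theorems conditionally shows that (6) holds for the full sample if the error bounds hold with probability tending to one. No Donsker condition is involved.

For $Y\in[0,1]$, apply Theorem 1 to an auxiliary outcome drawn as Bernoulli$(Y)$, and extend $\hat\phi$ linearly in $y$. Since $\phi^L$ and $D^*$ are affine in $y$, Jensen's inequality preserves the bounds, and the remaining upper bounds follow as before. The auxiliary outcome never has to be drawn.

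## 5 Examples

**Bounded weights.** Weights bounded by $B\ge8$ correspond to $\beta(s)=1\wedge Bs$. Theorem 2 gives, up to numerical constants,
$$\mathcal R_n\asymp(1\wedge\sqrt{B/n})+(1\wedge\sqrt B\alpha)(1\wedge\sqrt B\gamma).$$
For fixed $B$, condition (5) is $\alpha\gamma=o(n^{-1/2})$, however fast $T$ grows.

**Polynomial tails.** Let $\beta(s)=1\wedge(Bs)^{1-1/p}$ with $p>1$ and $B\ge8$. By Hölder's inequality, this profile covers weights whose $p$th moments are at most $B^{p-1}$. Up to constants depending on $p$ and $B$, the minimax risk is as follows.

| Tail index | $\mathcal R_n$ |
|---|---|
| $p>2$ | $n^{-1/2}+\alpha\gamma^{1-2/p}$ |
| $p=2$ | $\sqrt{(1+\log n)/n}+\alpha\sqrt{1+\log(\gamma/\alpha)}$ |
| $1<p<2$ | $n^{-(1-1/p)}+\alpha^{2-2/p}$ |

For $p>2$ and equal errors, efficiency requires exactly
$$\gamma=o\big(n^{-p/\{4(p-1)\}}\big).$$
The threshold is $n^{-1/3}$ at $p=4$ and approaches $n^{-1/4}$ as $p\to\infty$. For $p<2$, the less accurate fit has no effect on the rate.

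**Frequent visits with Gaussian mediators.** Suppose $M_t$ is conditionally Gaussian with a covariance that does not depend on exposure. Suppose that changing the exposure history moves its mean by at most $\mu_t$ in Mahalanobis distance. Iterated conditioning gives
$$E(H^p)\le\exp\Big\{\tfrac12p(p-1)\sum_t\mu_t^2\Big\}.$$
If $\sum_t\mu_t^2$ and $V$ stay bounded, every finite $p$ is available. Then (6) is attained for any sequence $T_n$ once $\alpha\gamma^{1-\kappa}=o(n^{-1/2})$ for some $\kappa>0$, although $H$ is unbounded.

## 6 Concluding remarks

The conclusion of Breum et al. extends to unbounded weights, multi-valued exposures and arbitrarily many visits, and condition (5) states how accurate the nuisance estimates must be.

Several limitations remain. The errors $\varepsilon_J$ are sums over visits, so they may grow with $T$ unless the fits pool information across visits. The necessity statements concern uniformity over $\mathcal P$, and further structure such as smoothness may allow slower rates. Theorems 2–4 use fitted mediator kernels, although Theorem 1(i) with $J=\mathcal A$ does not. We have not treated targeted estimators. Finally, we do not know whether the rate for errors of different orders can be attained without bounds on those errors.

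# Supplementary Materials

## S1 Proofs

For probability densities $u,v$ at Hellinger distance $h$, a bounded function $f$ and an event $B$,
$$|(u-v)f|\le2h\sqrt{u(f^2)}+h^2\|f\|_\infty,\qquad|\sqrt{u(B)}-\sqrt{v(B)}|\le h.\tag{S1}$$
The first bound follows from $u-v=2\sqrt u(\sqrt u-\sqrt v)-(\sqrt u-\sqrt v)^2$, and any constant may first be subtracted from $f$. The second is the triangle inequality.

### S1.1 Two lemmas on sequential laws

In this subsection $P$ and $P'$ are arbitrary laws of $(Z_0,\dots,Z_N)$, with kernels $k_j,k'_j$ and the same law of $Z_0$. Expectations are under $P$. Put
$$h_j=h(k_j,k'_j),\qquad \varepsilon^2=E\sum_jh_j^2,\qquad y_j=\sqrt{k'_j/k_j}-1.$$
Then $E_{j-1}y_j=-h_j^2/2$ and $E_{j-1}y_j^2\le h_j^2$.

The first lemma is a form of a known bound (Jacod and Shiryaev, 2003, Chapter V; Jayram, 2009).

**Lemma S1.** For every stopping time $\sigma\le N$,
$$h^2(P,P')\le10\,E\sum_{j\le\sigma}h_j^2+4P(\sigma<N).$$

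*Proof.* Let $d^2=E\sum_{j\le\sigma}h_j^2$, $S_j=\prod_{i\le j}(1+y_i)$ and $\nu=\sigma\wedge\min\{j:S_j>2\}$. Then
$$E(1-S_\nu)=\tfrac12E\sum_{j\le\nu}S_{j-1}h_j^2\le d^2.$$
Since $S^2$ is a supermartingale, $E(S_\nu-1)^2\le2d^2$. Also
$$S_\nu1(\nu<N)\le2(S_\nu-1)^2+2\cdot1(\sigma<N).$$
The claim follows from
$$h^2(P,P')=2E(1-S_N)\le2E(1-S_\nu)+2E\{S_\nu1(\nu<N)\}.\qquad∎$$

The second lemma removes the dependence on $T$. Its proof adapts the summation argument behind Fefferman's martingale inequality (Garsia, 1973) to a process with drift.

**Lemma S2 (Stability).** Let $|f|\le1$. Let $f_j$ and $f'_j$ be its conditional means given $Z_0,\dots,Z_j$, computed from the kernels of $P$ and $P'$. Write $\Delta f_j=f_j-f_{j-1}$ and $v_j=E_{j-1}(\Delta f_j)^2$. Then
$$\text{(a)}\ \ \Big\|\sum_jh_j\sqrt{v_j}\Big\|\le C\varepsilon,\qquad\text{(b)}\ \ E\sum_j(\Delta f'_j-\Delta f_j)^2\le C\varepsilon^2.$$

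*Proof. Step 1: a weighted bound.* Put $v'_j=E_{j-1}(\Delta f'_j)^2$ and $d_j=E_{j-1}\Delta f'_j=(k_j-k'_j)\Delta f'_j$. By (S1),
$$|d_j|\le2h_j\sqrt{v'_j}+2h_j^2.\tag{S2}$$
Therefore
$$E_{j-1}(f_j'^2-f_{j-1}'^2)=v'_j+2f'_{j-1}d_j\ge v'_j/2-12h_j^2.$$
Let $\zeta_j\ge0$ be bounded, nondecreasing and predictable. Summation by parts gives $\sum_j\zeta_j(f_j'^2-f_{j-1}'^2)\le\zeta_N$. Hence
$$E\sum_j\zeta_jv'_j\le2E\zeta_N+24E\sum_j\zeta_jh_j^2.\tag{S3}$$
The case $P'=P$ gives $E\sum_j\zeta_jv_j\le2E\zeta_N$.

*Step 2: proof of (a).* Let $G=\sum_jh_j\sqrt{v_j}$ and $\zeta_j=\max_{i<j}(E_iG)^2$. The Cauchy–Schwarz and Doob inequalities give
$$\|G\|^2=E\sum_j(E_{j-1}G)h_j\sqrt{v_j}\le\varepsilon(2E\zeta_N)^{1/2}\le\sqrt8\,\varepsilon\|G\|.$$

*Step 3: a maximal bound.* Let $b_j=f'_j-f_j$ and
$$\xi=1\wedge\Big\{2\max_l\Big|\sum_{i\le l}y_i\Big|+4\sum_iy_i^2\Big\}.$$
For every $j$ we have $\{1-\prod_{i>j}(1+y_i)\}_+\le\xi$. This is immediate if some $|y_i|>1/2$, and otherwise follows from $\log(1+y)\ge y-y^2$. Bounding $|b_j|$ by twice the total variation distance between the conditional laws of the future gives
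$$|b_j|\le2E_j\Big\{1-\prod_{i>j}(1+y_i)^2\Big\}_+\le4E_j\xi.$$

Now $\sum_{i\le l}(y_i+h_i^2/2)$ is a martingale with second moment at most $\varepsilon^2$. Apply Doob's inequality to it, and apply $(1\wedge x)^2\le x$ to the terms $\sum h_i^2$ and $\sum y_i^2$. This gives $E\xi^2\le C\varepsilon^2$. A second use of Doob's inequality gives $E\max_jb_j^2\le C\varepsilon^2$.

*Step 4: proof of (b).* We have $b_N=0$, $|b_j|\le2$ and $E_{j-1}\Delta b_j=d_j$. By (S2),
$$E\sum_j(\Delta b_j)^2=-Eb_0^2-2E\sum_jb_{j-1}d_j\le4\varepsilon\Big(E\sum_jb_{j-1}^2v'_j\Big)^{1/2}+8\varepsilon^2.$$
Apply (S3) with $\zeta_j=\max_{i<j}b_i^2\le4$, and use Step 3. ∎

### S1.2 The clipped weights

Let $P^J$ and $Q^J$ be obtained from $P$ and $Q$ by using the fitted kernels in block $J$ only. Let $\hat Q$ have density $\hat g^{\bar a}\hat q$.

**Lemma S3.** Suppose Assumption 1 holds. Let $K\ge1$ and $\delta_J=K\varepsilon_J^2+\tau(K)$. Then:

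(a) $\|\hat X^K_J-X^K_J\|^2\le CK\delta_J$;

(b) $|P\hat X^K_J+(P-P^J)(X^K_{J^c}-X^K_J)-\Psi|\le C\delta_J$;

(c) $h^2(Q,\hat Q)+\hat Q(\hat\omega>K)\le C(\delta_{\mathcal M}+\delta_{\mathcal A})$.

*Proof. Step 1: distances between the laws.* We show that
$$Kh^2(P,P^J)+h^2(Q,Q^J)\le C\delta_J.\tag{S4}$$
The first term is bounded by Lemma S1 with $\sigma=N$. For the second, we apply that lemma under $Q$.

For $J=\mathcal A$, stop when the density process $E_jH$ first exceeds $K$. The expected sum of squared errors up to that time is at most $K\varepsilon_{\mathcal A}^2$. The event $B$ of stopping before $N$ satisfies
$$KP(B)\le Q(B)\le\tau(K)+KP(B)/4,$$
so $Q(B)\le4\tau(K)/3$.

For $J=\mathcal M$, stop just before the first $M_t$ with $\rho_t<1/K$. For $u=u(W,\bar M_{t-1})\ge0$ we have $E_Q(\rho_tu)=E\{1(\bar A_t=\bar a_t)u\}$. The expected sum of squared errors is thus at most $K\varepsilon_{\mathcal M}^2$. The stopping probability is $Q(\rho<1/K)\le\tau(K)$.

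This proves (S4). Using the earlier of the two stopping times gives the first bound in (c).

*Step 2: comparing two density ratios.* Define four probability densities as follows.

- For $J=\mathcal M$, let $(u,v,u',v')=(gq,\ g^{\bar a}q,\ \hat gq,\ \hat g^{\bar a}q)$.
- For $J=\mathcal A$, omit the coordinate $y$ and let $u=g\prod_t\pi_t$, $u'=g\prod_t\hat\pi_t$ and $v=v'=Ig$.

In both cases, (S4) and Assumption 1 give
$$Kh^2(u,u')+h^2(v,v')+v\{v>Ku/4\}\le C\delta_J.$$
The clipped true and fitted weights $\ell,\ell'\in[0,K]$ satisfy $u\ell=v\wedge Ku$ and $u'\ell'=v'\wedge Ku'$. Hence
$$\sqrt u\,|\sqrt\ell-\sqrt{\ell'}|\le|\sqrt v-\sqrt{v'}|+2\sqrt K|\sqrt u-\sqrt{u'}|,$$
and so $\|\ell-\ell'\|^2\le CK\delta_J$. This proves (a) for $J=\mathcal M$. For $J=\mathcal A$ we also use
$$\|(V\wedge K)(\hat\eta-\eta)\|^2\le KE_Q(\hat\eta-\eta)^2\le Kh^2(Q,Q^{\mathcal A}).$$
The last inequality holds because the two laws agree on $(W,\bar M_T)$, and $\eta,\hat\eta$ are their conditional means of $Y$.

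Next let $B=\{v'>Ku',\ v\le Ku/4\}$. By (S1),
$$\sqrt{v'(B)}\le\tfrac12\sqrt{Ku(B)}+h(v,v')\le\tfrac12\sqrt{v'(B)}+\tfrac12\sqrt K\,h(u,u')+h(v,v').$$
Thus $v'(B)\le C\delta_J$. Also $v'\{v>Ku/4\}\le C\delta_J$ by (S1). Therefore $v'\{v'>Ku'\}\le C\delta_J$, which means
$$Q^{\mathcal M}(\hat H>K)\le C\delta_{\mathcal M},\qquad Q^{\mathcal A}(\hat\rho<1/K)\le C\delta_{\mathcal A}.\tag{S5}$$
Together with Step 1 and (S1), this completes (c).

*Step 3: the bias.* Put $\Psi^J=E_{Q^J}Y$. Clipping the fitted weight loses mass only on the event in (S5), so
$$|P^J\hat X^K_J-\Psi^J|\le C\delta_J.$$
Likewise, $|P^JX^K_{J^c}-\Psi^J|$ is at most $Q^J(\rho<1/K)$ for $J=\mathcal M$, and at most $Q^J(H>K)$ for $J=\mathcal A$. These events have $Q$-probability at most $\tau(K)$, hence $Q^J$-probability at most $C\delta_J$.

Further, $|PX^K_{J^c}-\Psi|\le\tau(K)$. By (a), (S1) and (S4),
$$|(P-P^J)(\hat X^K_J-X^K_J)|\le C\delta_J.$$
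The expression inside the absolute value in (b) equals
$$(P^J\hat X^K_J-P^JX^K_{J^c})+(PX^K_{J^c}-\Psi)+(P-P^J)(\hat X^K_J-X^K_J),$$
which proves (b). ∎

### S1.3 Proof of Theorem 1

Let $f=X^L_{J^c}-X^L_J$, so that $|f|\le L$, and put $f_j=E_jf$. Then $\hat\phi-\phi^L=G_1+G_2+G_3+G_4$, where
$$G_1=\hat X^L_J-X^L_J,\qquad G_2=\sum_{j\in J}\{(c_j-f_j)-k_j(c_j-f_j)\},$$
$$G_3=\sum_{j\in J}(k_j-\hat k_j)f_j,\qquad G_4=\sum_{j\in J}(k_j-\hat k_j)(c_j-f_j).$$
These terms satisfy the following bounds.

- Lemma S3(a) gives $\alpha\|G_1\|\le C\{L\alpha^2+\tau(L)\}$.
- $G_2$ is a sum of martingale differences, so $EG_2=0$ and $\|G_2\|=r$.
- By (S1) and Lemma S2(a), applied to $f/L$ and $P'=P^J$, the term $G_3$ is the sum of a variable with $L_2$ norm at most $CL\alpha$ and one with $L_1$ norm at most $2L\alpha^2$.
- By (S1) and the Cauchy–Schwarz inequality, $E|G_4|\le2\alpha r+4L\alpha^2$.

Thus $\hat\phi-\phi^L=R+R'$ with $\|R\|\le C\mathcal E/\alpha$ and $E|R'|\le C\mathcal E$. Since $\alpha\ge n^{-1/2}$,
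$$E|(\mathbb P_n-P)(\hat\phi-\phi^L)|\le C\mathcal E.$$
The second claim in (i) follows too, because $(\mathbb P_nR'^2)^{1/2}\le\sqrt n\,\mathbb P_n|R'|$.

It remains to bound the bias. We have $P\hat\phi=P\hat X^L_J+EG_3+EG_4$. Let $f'_j$ be the conditional means of $f$ under $P^J$. Telescoping gives
$$(P-P^J)f=\sum_{j\in J}E\{(k_j-\hat k_j)f'_j\}.$$
Apply (S1) to $\Delta f'_j-\Delta f_j$, then the Cauchy–Schwarz inequality and Lemma S2(b). This yields
$$|EG_3-(P-P^J)f|\le CL\alpha^2.$$
Lemma S3(b) now gives $|P\hat\phi-\Psi|\le C\mathcal E$, proving (i).

For (ii), let $\tilde f=\hat X^K_{J^c}-\hat X^K_J$. Lemma S2(b), with all kernels replaced by their fits, gives
$$\sum_{j\in J}E\operatorname{Var}_{j-1}(c_j-E_j\tilde f)\le CK^2\gamma^2.$$
Since $\Pi_J$ is a contraction, $r\le CK\gamma+\|\tilde f-f\|$. Insert $X^K_{J^c}-X^K_J$ in the last norm and apply Lemma S3(a) to both blocks. ∎

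### S1.4 Upper bounds in Theorems 2 and 3

For $\omega\in\{H,V\}$ and $x\ge0$, the profile condition with $B=\{\omega>x\}$ gives
$$E(\omega-x)_+\le\sup_s\{\beta(s)-xs\}=\int_0^1(\beta'-x)_+.\tag{S6}$$
Concavity gives $\beta'(s)\le\beta(t)/t$ for $s\ge t$. Also $E\{\omega1(\omega>2x)\}\le2E(\omega-x)_+$. Hence the levels (4) satisfy
$$\tau(L)\le4\beta(\alpha^2),\qquad\tau(K)\le4\beta(\gamma^2).$$

For $x\ge K$, the right side of (S6) is at most $\beta(\alpha^2)+\int_{\alpha^2}^{\gamma^2}(\beta'-x)_+$. Therefore
$$\|\omega\wedge L-\omega\wedge K\|^2\le2\int_K^LE(\omega-x)_+\,dx\le2L\beta(\alpha^2)+\int_{\alpha^2}^{\gamma^2}\beta'^2.$$
The Cauchy–Schwarz inequality gives
$$(\alpha/\gamma)\beta(\gamma^2)\le\Omega(\alpha,\gamma).$$
Substitution in Theorem 1 yields
$$\mathcal E\le C\,\Omega(\alpha,\gamma).\tag{S7}$$

The same integration, now from $0$ to $L$, gives
$$\|\omega\wedge L\|^2\le2L\beta(1/n)+\int_{1/n}^1\beta'^2.$$
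Since $L\le8n\beta(1/n)$ and $\Pi_J$ is a contraction,
$$n^{-1/2}\|\phi^L\|\le C\,\Omega(n^{-1/2},1).\tag{S8}$$
Theorem 1(i), (S7) and (S8) prove the upper bound in Theorem 2.

Now suppose $\int\beta'^2<\infty$. Lemma 1 and integration of (S6) give, for every level $x$,
$$\|\phi^x-D^*-\Psi\|^2\le C\sum_\omega\|(\omega-x)_+\|^2\le C\int_0^1(\beta'-x)_+^2.\tag{S9}$$
At $x=L$ this is at most $C\int_0^{\alpha^2}\beta'^2$. Condition (5) forces $\alpha_n\to0$, so this bound tends to zero. Theorem 1(i) and (S7) give (6).

Burkholder's (1966) inequality states that a martingale transform with multipliers in $[-1,1]$ increases the $L_4$ norm by at most a numerical factor. Hence $\|\phi^x\|_{L_4}\le Cx$. By (S9), the variables $(D^*)^2$ are therefore uniformly integrable over all $T$ and all laws with profile $\beta$. The Lindeberg central limit theorem for $D^*$ and the law of large numbers for $(D^*)^2$ then hold uniformly. The second bound in Theorem 1(i), with (S9), shows that the sample variance of $\hat\phi$ is uniformly consistent. This proves Theorem 3(i). ∎

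### S1.5 Lower bounds in Theorems 2 and 3

We embed a missing-data problem and perturb it with random signs, following Robins et al. (2009) and Jin and Syrgkanis (2024). The sizes of the perturbations are matched to $\beta'$.

*Step 1: the perturbations.* We claim that there are two functions from $(0,1)$ to $[0,1]$, with Lebesgue $L_2$ norms at most $\alpha$ and $\gamma$, whose product has integral at least $\Omega(\alpha,\gamma)/2$ against $\beta'$.

Take the second function to be $1_{(0,\gamma^2)}$, and put $\Sigma^2=\int_{\alpha^2}^{\gamma^2}\beta'^2$. If $\beta(\alpha^2)\ge\alpha\Sigma$, take the first to be $1_{(0,\alpha^2)}$. Otherwise take $(\alpha/\Sigma)\beta'1_{(\alpha^2,\gamma^2)}$. This is at most one because $\beta'\le\beta(\alpha^2)/\alpha^2$ on its support. In either case the integral is $\beta(\alpha^2)\vee\alpha\Sigma$, which proves the claim.

Label the two functions $u,v$ so that $\int u^2\le e_{\mathcal A}^2$ and $\int v^2\le e_{\mathcal M}^2$.

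*Step 2: the laws.* Let $W$ encode two independent variables $S,S'$, with $S'$ uniform on $[0,1]$. Put $\kappa=2+\beta'/4$. Give $S$ the density $\kappa/4$ on $(0,1)$ and the remaining mass $7/16$ at zero.

Let $A_0=a_0$ with probability $\pi(W)$, and let it take one other value otherwise. Let $M_0$ be Bernoulli with mean $\mu(W)$ if $A_0=a_0$, and with mean $1/2$ otherwise. At later visits, $A_t=a_t$ and $M_t$ is constant. Set $Y=M_0$. Then $\Psi=E\mu(W)$.

On $\{S=0\}$ always take $\pi=1$ and $\mu=1/2$. Elsewhere, define $P_0$ by $\pi=1/\kappa(S)$ and $\mu=1/2$. The kernels of $P_0$ serve as the fitted kernels.

For the alternatives, split $[0,1]$ into $m$ equal intervals and choose one sign for each. Let $\xi(S')$ equal that sign on the left half of the interval and its negative on the right half. With $u,v,\kappa$ evaluated at $S$, define $P_\xi$ by
$$\pi=\frac{1+\xi u/2}{\kappa},\qquad\mu=\frac12-\frac{\xi v}{8+4\xi u}.$$

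*Step 3: membership in $\mathcal P$.* Assumption 1 holds. Since $\mu\in[1/4,3/4]$, we have $H\le3/2$. Also
$$V\le4+\tfrac12I\,1(S>0)\beta'(S),$$
and the subdensity of $S$ on $\{I=1,S>0\}$ is at most one. As $\beta'$ is nonincreasing, an event $B$ of probability $s$ satisfies $E(V1_B)\le4s+\beta(s)/2$. Because $\beta(s)\ge1\wedge8s$, all these laws have profile $\beta$.

Bounding squared Hellinger distances by chi-squared divergences gives
$$\varepsilon_{\mathcal A}^2\le\tfrac18\int u^2,\qquad\varepsilon_{\mathcal M}^2\le\tfrac14\int v^2.$$
Hence $P_0$ and every $P_\xi$ belong to $\mathcal P$.

*Step 4: separation.* Averaging over the two halves of each interval gives, for every choice of signs,
$$\Psi(P_\xi)-\Psi(P_0)=\int_0^1\frac{uv}{16-4u^2}\,\frac\kappa4\ge\frac{\Omega(\alpha,\gamma)}{512}.\tag{S10}$$

Now choose the signs independently and uniformly. At a fixed $W$, the averages of $\pi$ and $\pi\mu$ equal their values under $P_0$. So the mixture of the laws $P_\xi^n$ agrees with $P_0^n$ on the event that the observed values of $S'$ lie in distinct intervals. The total variation distance is thus at most $n^2/m$, which can be made arbitrarily small. Le Cam's two-point inequality gives $\mathcal R_n\ge\Omega(\alpha,\gamma)/C$.

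*Step 5: the sampling term.* Step 1 with $(n^{-1/2},1)$ gives $v:(0,1)\to[0,1]$ with $\int v^2\le1/n$ and $\int v\beta'\ge\Omega(n^{-1/2},1)/2$. Change $P_0$ only by setting $\mu=1/2+v(S)/4$ on $\{S>0\}$.

The new law lies in $\mathcal P$, since $e_{\mathcal M}\ge n^{-1/2}$. Its chi-squared divergence from $P_0$ is at most $1/(16n)$, and $\Psi$ increases by at least $\int v\beta'/64$. Le Cam's inequality completes the proof of Theorem 2.

*Step 6: Theorem 3(ii).* If (5) fails, the gap (S10) is at least $c/\sqrt n$ along a subsequence, for some $c>0$. Take $m=n^3$, and suppose that an estimator $\psi_n$ satisfies (6) uniformly.

Let $\chi_n$ be $\sqrt n\{\psi_n-\Psi(P_0)\}$ truncated to $[-x,x]$. The variable $\sqrt n\,\mathbb P_nD^*$ has mean zero and variance at most $C\int\beta'^2$. Hence, for a large fixed $x$ and all large $n$ in the subsequence, the mean of $\chi_n$ is at most $c/3$ under $P_0$ and at least $2c/3$ under every $P_\xi$. This contradicts the total variation bound in Step 4. ∎

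### S1.6 Proof of Theorem 4

Put $\delta=\beta(\gamma^2)$, so that $\delta\ge1/n$ and $K/n\le8\delta$. Consider an outcome $F=Y1_B$, where $B$ is a fixed event depending on $(W,\bar A_T,\bar M_T)$. Replacing $Y$ by $F$ leaves the weights unchanged and does not increase either error.

Write $\hat\psi[F]$ and $\phi[F]$ for the estimator and the clipped influence function with both levels equal to $K$. Both are linear in $F$. By Theorem 1 and (S7) with $\alpha=\gamma$,
$$E\big|\hat\psi[F]-E_QF-(\mathbb P_n-P)\phi[F]\big|\le C\delta.\tag{S11}$$
Each clipped IPW variable has second moment at most $KE_QF$, so
$$\operatorname{Var}(\mathbb P_n\phi[F])\le C\delta\,E_QF.\tag{S12}$$
Lemma S3(c) gives $h^2(Q,\hat Q)+\hat Q(\hat\omega>K)\le C\delta$.

We may assume that $\lambda$ exceeds a large numerical constant. Let $i_*$ be the largest positive integer with $2^{-i_*}\ge\lambda\delta$, or zero if there is none. Then $i_*\le\log_2n$ and $2^{-i_*}\le2\lambda\delta$.

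*Step 1: the thresholds.* The simulated paths are independent draws from $\hat Q$. Markov's inequality, applied to the number of simulated values above $K$, gives $\Pr(x_{i_*}>K)\le C/\lambda$.

Next represent the simulated values as $\Gamma(U_1),\dots,\Gamma(U_n)$, with $\Gamma$ nonincreasing and the $U_l$ uniform. If more than $n2^{-i}$ of the $U_l$ are at most $2^{1-i}$, then $x_i\ge\Gamma(2^{1-i})$, and so $\hat Q(\hat\omega>x_i)\le2^{1-i}$. By Chebyshev's inequality this fails with probability at most $2^{i+1}/n$.

Sum over $1\le i\le i_*$ and use (S1). Outside an event of probability $C/\lambda$,
$$x_{i_*}\le K,\qquad Q(\hat\omega>x_i)\le2^{2-i}+C\delta\quad(0\le i\le i_*).\tag{S13}$$
We now condition on simulated paths satisfying (S13).

*Step 2: the first $i_*$ strata are rarely truncated.* Let $1\le i\le i_*$. The outcome $F_i$ vanishes where $\hat\omega>x_i$, so clipping the fitted weights at any level at least $x_i$ has no effect on its IPW variables. Hence $\theta_i=\hat\psi[F_i]$.

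By (S13), $E_QF_i\le12\cdot2^{-i}$ once $\lambda$ is large. Equations (S11) and (S12) then give
$$\Pr(|\theta_i|>16\cdot2^{-i})\le C2^i\delta.$$
These probabilities sum to at most $C/\lambda$.

*Step 3: conclusion.* Put $F=Y1(\hat\omega\le x_{i_*})$. If none of the first $i_*$ terms is truncated, linearity gives
$$|\tilde\psi-\hat\psi[F]|\le\sum_{i>i_*}2^{4-i}\le32\lambda\delta.$$
By (S13), $E_Q(Y-F)\le C\lambda\delta$. Apply (S11) to $F$ and (S12) to $Y-F$. The inequalities of Markov and Chebyshev then give the stated probability bound. The two consequences follow from (S8) and (S9) with $\alpha=\gamma$. ∎
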